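# AN ORDER BARRIER FOR DIRAC DELTA FAMILY ESTIMATORS UNDER FREQUENT MONITORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Delta-family IPA method estimates a sensitivity by smoothing an indicator and then differentiating along the sample path. With one indicator and a smooth model, kernels of high order bring the mean squared error from $n$ paths close to $1/n$. We show that this improvement stops when the method is applied at each date of a barrier option. Consider the delta under Brownian motion or a symmetric Variance Gamma process. Suppose that one smoothing function serves all monitoring intervals in $[\Delta,(1+\kappa)\Delta]$, where $\kappa>0$ is fixed and $\Delta$ is small. The worst mean squared error over these intervals, maturities, spots away from the barrier and smooth payoffs is then at least a constant times $\min\{n^{-2/3},n^{-1}\Delta^{-1/2}\}$. The kernel may be signed, of any order, and tuned to the model, $n$ and $\Delta$. For Brownian motion the bound is attained up to a constant when $\Delta\le n^{-2/3}$, and up to a factor $\sqrt{\log n}$ otherwise.

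## 1 INTRODUCTION

Infinitesimal perturbation analysis (IPA) fails for discontinuous payoffs, and a common repair is to smooth the discontinuity first. The Delta-family IPA (DF-IPA) estimator of (Cui et al. 2024) replaces an indicator by the primitive of an approximate Dirac delta. That paper treats payoffs with one indicator, lists several Delta families, and leaves the best amount of smoothing open. It also observes that the error for an Asian digital option barely changes between 10 and 50 monitoring dates. We ask how accurate the method can be made, under the same robustness to the monitoring frequency, when every date carries its own indicator.

Smoothing each indicator separately is widely used in derivatives scripting and automatic differentiation (Savine and Andreasen 2021; Khajwal et al. 2023). For one threshold, a second-order kernel gives mean squared error (MSE) of order $n^{-4/5}$ (Liu and Hong 2011), and a kernel of order $k$ gives $n^{-2k/(2k+1)}$ in a smooth model. The classical limits on such rates (Farrell 1972) range over densities of finite smoothness, so they say nothing about one known Brownian model.

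For barrier-type products, (Lakshtanov 2026) remarks that Gaussian smoothing has a first-order bias and must be calibrated product by product. Unbiased alternatives that exploit the law of the inputs are given there and in (Glasserman and Staum 2001; Gerstner et al. 2018; Peng et al. 2018). We know of no earlier lower bound that covers every choice of kernel.

Table 1: Worst-case MSE of the barrier delta under Brownian motion, up to constants.

| Smoothing | Monitoring interval | Lower bound | Upper bound |
|---|---|---|---|
| Each date, best kernel | $\Delta\le n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| Each date, best kernel | $\Delta\ge n^{-2/3}$ | $n^{-1}\Delta^{-1/2}$ | $n^{-1}\Delta^{-1/2}\sqrt{\log n}$ |
| Running minimum, once | any | not studied | $n^{-4/5}$ |

We prove three results for the class of contracts defined in Section 2.1.

1. Every kernel applied date by date, with small worst-case bias $\eta$, has worst-case variance at least $c/(\eta+\sqrt\Delta)$. Thus, until the bias is as small as $\sqrt\Delta$, no kernel does better than a first-order one. No positivity, symmetry, localization or scaling form is assumed.
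2. For the symmetric Variance Gamma (VG) process, $\sqrt\Delta$ can be replaced by $\Delta$ if the monitoring interval ranges over a factor of four.
3. For Brownian motion, explicit Delta families give the upper bounds in Table 1. The last row shows that the loss comes from multiplying smoothed indicators.

Section 2 establishes the lower bound, Section 3 gives the matching examples, and Section 4 concludes. The longer proofs are in Appendix A.

## 2 MAIN RESULTS

We work with the primitive of a kernel.

**Definition 1** A *gate* is a bounded Lipschitz function $H:\mathbb R\to\mathbb R$.

No bound is imposed on $\|H\|_\infty$ or $\|H'\|_\infty$. The Normal, Lorentzian and Fourier families of (Cui et al. 2024) all give gates, as does their trigonometric family restricted to one period.

### 2.1 The Delta Family Method Applied at Each Date

Let $L$ be a Lévy process with $\mathbb Ee^{i\xi L_t}=e^{-t\Psi(\xi)}$, where
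$$\Psi(\xi)=\xi^2/2\quad\text{(Brownian motion)},\qquad\text{or}\qquad\Psi(\xi)=\nu^{-1}\log(1+\sigma^2\nu\xi^2/2)\quad\text{(symmetric VG)}.$$
Fix a discount rate $r>0$. For a spot $\theta$ and a monitoring interval $\tau$, put $S_i=\theta+L_{i\tau}$. The down-and-out option with maturity $T=m\tau$ and terminal payoff $g$ has price
$$p(\theta)=e^{-rT}\,\mathbb E\Big[g(S_m)\prod_{i=1}^{m-1}\mathbb 1_{\{S_i\ge0\}}\Big].$$
The DF-IPA estimator of $p'(\theta)$ with gate $H$ is
$$D_H=e^{-rT}\,\partial_\theta\big(g(S_m)Z\big),\qquad Z=\prod_{i=1}^{m-1}H(S_i).\tag{1}$$

Fix $\kappa>0$. A *contract* is a choice of $\tau\in[\Delta,(1+\kappa)\Delta]$, $m\ge1$, $\theta\ge1$ and an admissible $g$. Here *admissible* means that $g\in C^3$ and that $g$ and its first three derivatives are bounded by one in absolute value. Taking suprema over contracts, define
$$\eta=\sup|\mathbb ED_H-p'(\theta)|,\qquad v=\sup\operatorname{Var}D_H,$$
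$$\operatorname{MSE}_n(H)=\sup\big\{(\mathbb ED_H-p'(\theta))^2+n^{-1}\operatorname{Var}D_H\big\}.$$
For VG, suprema over $\theta$ are essential suprema. Throughout, $\Delta$ is sufficiently small. This threshold and all constants $c,C>0$, including those in $O(\cdot)$, depend only on $L$, $r$ and $\kappa$.

### 2.2 The Lower Bound

The motivation is that doubling the monitoring frequency roughly squares $Z$. Squaring leaves an indicator unchanged, but changes a smoothed one. A signed kernel might hope to cancel this effect on average. We exclude that by showing that a second derivative of the smoothed price in $\tau$ is essentially a positive quadratic form, whose dual form is controlled by the variance.

This is a discrete counterpart of the convexity of a Feynman–Kac functional in its killing rate. The view of a soft barrier as a killing potential is familiar from scattering lengths (Kac and Luttinger 1975) and step options (Linetsky 1999).

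Fix a gate with $\eta\le1$ and $v<\infty$, and put $V=1+v$. Inner products and unmarked norms are those of real $L^2(\mathbb R)$, and $H$ also denotes multiplication by $H$. Let $P_t$ be the transition semigroup of $L$. Put $q=2r+1$, let $A$ be the Fourier multiplier $q+\Psi$, and set
$$K_t=e^{-tA}=e^{-qt}P_t,\qquad B_t=K_{t/2}HK_{t/2}.$$
The operator $B_t$ is self-adjoint, but need not be positive.

**Lemma 1** Over all contracts, $\mathbb E[Z^2+(\partial_\theta Z)^2]\le CVe^{2rT}$. Moreover, $\|B_t\|\le e^{-t}$ for every $t\ge\Delta/2$.

For $g\in C_c^\infty(1,\infty)$ and $\Delta/2\le t\le(1+\kappa)\Delta$, we may therefore define
$$\gamma_t=K_{t/2}g,\qquad\phi_t=t(1-B_t)^{-1}\gamma_t,\qquad\psi_t=K_{t/2}\phi_t=t\sum_{m\ge1}(K_tH)^{m-1}K_tg.$$
Thus $\psi_t$ is a weighted sum, over maturities, of smoothed prices with monitoring interval $t$. Also define
$$R_t=(1+B_t)(1-B_t)^{-1},\qquad\rho_t=\gamma_t-A\phi_t,\qquad N_t=\langle\rho_t,R_t\rho_t\rangle.$$
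The operator $R_t$ is positive and invertible. It has the form of the asymptotic variance operator for reversible chains (Kipnis and Varadhan 1986).

We have $\|\phi_t\|\le C\|g\|$. Also $A\phi_t\in L^2$, because $\phi_t$ lies in the range of $K_{t/2}$. Primes denote spatial derivatives. The identity $(B_tf)'=B_tf'+K_{t/2}H'K_{t/2}f$ and the Neumann series show that $\phi_t'\in L^2$.

The next lemma records what a small bias implies. Let $\omega_L=\sqrt\Delta$ for Brownian motion and $\omega_L=\Delta$ for VG.

**Lemma 2** There are an admissible $g\in C_c^\infty(1,\infty)$ and constants $a_0\in\mathbb R$, $b_0>0$, depending only on $L$ and $r$, such that for $t\in[\Delta,(1+\kappa)\Delta]$,
$$\langle g,\psi_t\rangle=a_0+O(\eta+\omega_L),\qquad\langle g,\psi_t'\rangle=b_0+O(\eta+\omega_L).$$

We fix this $g$ for the rest of the section. The following two lemmas identify the quadratic form and bound its dual.

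**Lemma 3** For $t\in[\Delta,(1+\kappa)\Delta]$, we have $N_t=\dfrac{d^2}{dt^2}\big(t\langle g,\psi_t\rangle\big)+O(1)$.

**Lemma 4** If $2s\in[\Delta,(1+\kappa)\Delta]$, then $\langle\phi_s',R_s^{-1}\phi_s'\rangle\le C\Delta V$.

When $\kappa$ is small, Lemmas 3 and 4 concern disjoint ranges of step sizes. The last lemma connects them.

**Lemma 5** If $\kappa\le1$ and $t\in[\Delta,(1+\kappa)\Delta]$, then $\langle g,\psi_t'\rangle^2\le C\Delta(N_t+V)V$.

**Theorem 6** Let $L$ be Brownian motion or a symmetric VG process, and fix $r,\kappa>0$. Put $\omega=\sqrt\Delta$. If $L$ is VG and $\kappa\ge3$, one may instead put $\omega=\Delta$. There are $c,\Delta_0>0$ such that, for $\Delta\le\Delta_0$, every gate with $\eta\le c$ satisfies
$$v\ge\frac c{\eta+\omega}.\tag{2}$$
Moreover, every gate satisfies, for every $n\ge1$,
$$\operatorname{MSE}_n(H)\ge c\min\Big\{n^{-2/3},\frac1{n\omega}\Big\}.\tag{3}$$

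*Proof.* We may assume $v<\infty$. When $\omega=\sqrt\Delta$ we may also assume $\kappa\le1$, since reducing $\kappa$ increases neither $\eta$ nor $v$.

Let $\kappa_1=\min(\kappa,1)$. By Lemma 2, the second difference of $t\langle g,\psi_t\rangle$ at the endpoints and midpoint of $[\Delta,(1+\kappa_1)\Delta]$ is $O(\Delta(\eta+\omega_L))$. The mean value theorem and Lemma 3 give a point $t$ of this interval with
$$N_t\le C(\eta+\omega_L)/\Delta.$$
For small $\eta$ and $\Delta$, Lemma 2 also gives $\langle g,\psi_t'\rangle\ge b_0/2$.

Suppose $\kappa\ge3$. Then Lemma 4 applies with $s=t$. Since $A$ is an even multiplier, $\langle A\phi_t,\phi_t'\rangle=0$, and so $\langle g,\psi_t'\rangle=\langle\rho_t,\phi_t'\rangle$. By the Cauchy–Schwarz inequality,
$$b_0^2/4\le N_t\,\langle\phi_t',R_t^{-1}\phi_t'\rangle\le C(\eta+\omega_L)V.$$

Suppose $\kappa\le1$. Then Lemma 5 gives $b_0^2/4\le C(\eta+\sqrt\Delta+\Delta V)V$. Either $V\ge\Delta^{-1/2}$, or the term $\Delta V$ is at most $\sqrt\Delta$.

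In all cases $V\ge c/(\eta+\omega)$. For small $\eta+\omega$ this forces $V\ge2$, so $v\ge V/2$ and (2) follows.

Finally, $\operatorname{MSE}_n(H)\ge\max(\eta^2,v/n)$. Use the first term if $\eta\ge\min(c,n^{-1/3})$, and (2) otherwise. This gives (3) after decreasing $c$. ∎

**Remark 7** For Brownian motion, changing $\tau$ changes only the variance of a step and the discount factor. Since $e^{-rm\Delta}\ge e^{-rm\tau}$, Theorem 6 also holds with the monitoring interval fixed at $\Delta$ and the squared volatility ranging over $[1,1+\kappa]$. Any fixed amount of uncertainty about the volatility is therefore enough.

## 3 EXAMPLES UNDER BROWNIAN MOTION

In this section $L$ is Brownian motion and $n\ge n_0(r,\kappa)$.

### 3.1 Delta Families That Attain the Bound

For fine monitoring we use a truncated Gumbel distribution function whose location depends on $\Delta$.

**Proposition 8** Let $\Delta\le n^{-2/3}$ and $b=\sqrt{1+\kappa}\,n^{-1/3}$. The gate
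$$H=e^{-\Delta U},\qquad U(x)=b^{-2}\big(e^{-x/b}-e^{-1/(4b)}\big)^+,$$
satisfies $\operatorname{MSE}_n(H)\le Cn^{-2/3}$.

In this regime a nonnegative kernel is thus optimal, up to a constant, among all signed kernels. For coarser monitoring we use a kernel of infinite order.

**Proposition 9** Let $\Delta\ge n^{-2/3}$ and $\Omega=\sqrt{32\log n/\Delta}$. Fix a real even Schwartz function $\delta_0$ whose Fourier transform equals one on $[-1,1]$. The gate $H(x)=\int_{-\infty}^{\Omega x}\delta_0(y)\,dy$ satisfies
$$\operatorname{MSE}_n(H)\le C\frac{\sqrt{\log n}}{n\sqrt\Delta},$$
where $C$ and $n_0$ may also depend on $\delta_0$.

### 3.2 One Gate on the Running Minimum

The payoff can be written with a single indicator of $\min_iS_i$. Smoothing in this form is not new; see (Liu and Hong 2011; Burgos and Giles 2011). We record that its rate is uniform in the monitoring frequency.

**Proposition 10** Let $b=n^{-1/5}$, and let $H$ be the distribution function of the uniform law on $[-b,b]$. Replace $Z$ in (1) by $H(\min_{1\le i<m}S_i)$, with $Z=1$ if $m=1$. The worst-case MSE is then at most $Cn^{-4/5}$, uniformly in $\Delta$.

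For $\Delta\le n^{-2/3}$, this simple ramp beats every date-by-date Delta family by a factor of order at least $n^{2/15}$ in worst-case MSE.

## 4 CONCLUSION

For finely monitored Brownian barrier options, the best worst-case MSE of date-by-date DF-IPA has exact order $n^{-2/3}$, provided that the gate must serve a range of monitoring intervals. Neither the smoothing parameter nor the order of the kernel can improve it. The same lower bound holds for the symmetric VG process.

The theorem concerns a single product with the same gate at every date. It does not cover date-dependent gates or extrapolation across several products. Nor does it cover $\kappa=0$, where the gate could be shifted for one exact volatility and frequency, in the manner of the continuity correction of (Broadie et al. 1997). These cases, matching upper bounds for VG, and the logarithmic gap in Proposition 9 are not settled here.

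## A PROOFS

Write $\mathbb 1_+=\mathbb 1_{[0,\infty)}$. The undiscounted exact and smoothed prices are
$$p_m=(P_\tau\mathbb 1_+)^{m-1}P_\tau g,\qquad u_m=(P_\tau H)^{m-1}P_\tau g.$$
Since $H$ is bounded and Lipschitz and each $S_i$, $i\ge1$, has a density, $\mathbb ED_H=e^{-rT}u_m'(\theta)$.

### A.1 Bounds on the Exact Delta

We show that $|p'(\theta)|\le C$ over all contracts.

*Brownian motion.* Let $H_1,H_2$ be bounded measurable functions equal to one on $[1/4,\infty)$. Start the process from $y$ at time $T-t$. Let $Z_1,Z_2$ be the corresponding products over the dates in $(T-t,T)$, and put $w(t,y)=\mathbb E[g(S_m)(Z_1-Z_2)]$.

This function vanishes for $t\le\tau$, and we extend it by zero to $t<0$. It solves the heat equation between dates. On $y>1/4$ it is continuous across dates, so it solves the heat equation on that whole region. The interior derivative estimates (Evans 2010, Section 2.3.3) give
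$$|\partial_y^kw(T,\theta)|\le C\sup_{t\le T,\ y\ge1/2}|w(t,y)|,\qquad\theta\ge3/4,\quad k\le3.\tag{4}$$
Taking $H_1=\mathbb 1_+$ and $H_2=1$, we obtain
$$|p_m^{(k)}(\theta)|\le\|g^{(k)}\|_\infty+C\|g\|_\infty,\qquad\theta\ge3/4,\quad k\le3.\tag{5}$$

*VG.* Let $M_k=\max_{0\le i\le k}L_{i\tau}$. The identity of (Spitzer 1956) states that, for $|z|<1$ and $\lambda>0$,
$$\sum_{k\ge0}z^k\,\mathbb Ee^{-\lambda M_k}=\exp\Big(\sum_{j\ge1}\frac{z^j}j\,\mathbb Ee^{-\lambda L_{j\tau}^+}\Big).$$
Let $f_t$ be the density of $L_t$. Differentiating in $\lambda$ and comparing coefficients gives, for either process,
$$y\,\mathbb P(M_k\in dy)=\sum_{j=1}^k\frac1j\,\mathbb E\big[(y-M_{k-j})^+f_{j\tau}(y-M_{k-j})\big]\,dy.\tag{6}$$

The VG Lévy density $\pi$ satisfies $|x\pi(x)|\le1/\nu$. Differentiating the characteristic function gives $xf_t(x)=t\int y\pi(y)f_t(x-y)\,dy$, so $|xf_t(x)|\le t/\nu$. By (6), $M_{m-1}$ has density at most $T/\nu$ on $[1,\infty)$. By symmetry, $p_m$ is Lipschitz there with constant $1+T/\nu$. The discount factor absorbs the growth in $T$.

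### A.2 Proof of Lemma 1

By Section A.1, $\mathbb ED_H^2\le CV$ over all contracts. The squares of $D_H$ for $g=\sin$ and $g=\cos$ sum to $e^{-2rT}(Z^2+(\partial_\theta Z)^2)$. This proves the first claim.

Let $G=P_{\Delta/2}H^2P_{\Delta/2}$ and $f=P_{\Delta/2}\mathbb 1_{[1,2]}$. The first claim, with $\tau=\Delta$ and $m=k+1$, gives
$$\langle f,G^kf\rangle\le\int_1^2\mathbb EZ^2\,d\theta\le CVe^{2r(k+1)\Delta}.$$
The operator $G$ is nonnegative and self-adjoint, and it preserves pointwise positivity. Hence every $h$ with $|h|$ bounded by a multiple of $f$ has its spectral measure in $[0,e^{2r\Delta}]$. Such functions are dense because $f>0$. Therefore $\|HP_{\Delta/2}\|^2=\|G\|\le e^{2r\Delta}$.

The norm of the self-adjoint operator $B_t$ equals the spectral radius of $HK_t$. For $t\ge\Delta/2$ this is at most $e^{-qt}\|HP_{\Delta/2}\|\le e^{-qt+2rt}=e^{-t}$. ∎

### A.3 Proof of Lemma 2

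Let $\mathbf e$ be an independent exponential time of rate $q$, and put $I=-\inf_{u\le\mathbf e}L_u$. The law of $I$ on $(1,\infty)$ is finite and nonzero, so it is not a multiple of Lebesgue measure. Hence some $\chi\in C_c^\infty(1,\infty)$ has $\mathbb E\chi'(I)\ne0$. Take $g=\chi'$, rescaling $\chi$ so that $g$ is admissible.

Let $h$ be $g$ or $-g'$, and take $\tau=t$. In either case $h$ is the derivative of a function in $C_c^\infty(1,\infty)$. Integration by parts gives $|\langle h,u_m-p_m\rangle|\le C\eta e^{rmt}$. Thus
$$\langle h,\psi_t\rangle=t\sum_{m\ge1}e^{-qmt}\langle h,p_m\rangle+O(\eta).$$

Let $\zeta$ be the first passage time of $\theta+L$ below zero. The continuously monitored price is $\bar p_T(\theta)=\mathbb Eg(\theta+L_{T\wedge\zeta})$. Both $h$ and $g$ vanish on the negative half-line. Integrating over $\theta$ and using symmetry therefore gives
$$|\langle h,p_m-\bar p_{mt}\rangle|\le C\,\mathbb E\Big[\sup_{u\le mt}L_u-M_m\Big].$$

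Put $\beta(u)=\mathbb EL_u^+/u$. This is nonincreasing, since $L_u/u$ is a reverse martingale. Integrating (6) gives $\mathbb EM_m=t\sum_{j\le m}\beta(jt)$, and refining the grid gives $\mathbb E\sup_{u\le mt}L_u=\int_0^{mt}\beta$. The difference is at most $\int_0^t\beta\le C\omega_L$, because $\beta(u)\le u^{-1/2}$ for Brownian motion and $\beta\le C$ for VG.

By Dynkin's formula, $\bar p_T(\theta)$ is Lipschitz in $T$, uniformly in $\theta$. Replacing the sum by an integral costs $O(\Delta)$, so
$$\langle h,\psi_t\rangle=\int_0^\infty e^{-qT}\langle h,\bar p_T\rangle\,dT+O(\eta+\omega_L).$$
For $h=g$, the integral defines $a_0$.

By the Wiener–Hopf factorization (Bertoin 1996, Chapter VI) and symmetry, $I$ and $L_{\mathbf e}+I$ are independent and identically distributed. The substitution $\theta=y+I$ turns the integral into
$$\frac1q\int_0^\infty\mathbb Eh(y+I)\;\mathbb Eg(y+I)\,dy.$$
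For $h=-g'$ this equals $b_0=(\mathbb Eg(I))^2/(2q)>0$. ∎

### A.4 Proof of Lemma 3

We drop the subscript $t$ and write dots for derivatives in $t$. The map $t\mapsto K_t$ is smooth in operator norm for $t>0$, and $1-HK$ is invertible by Section A.2. Put $f=(1-HK)^{-1}g$ and $\Phi=\langle g,Kf\rangle$. Then $K_{t/2}f=\phi/t$ and $t\langle g,\psi\rangle=t^2\Phi$.

Since $\dot f=-(1-HK)^{-1}HAKf$, we find
$$\dot\Phi=-\langle f,AKf\rangle=-t^{-2}\langle\phi,A\phi\rangle,$$
$$\ddot\Phi=t^{-2}\big(\|A\phi\|^2+2\langle A\phi,B(1-B)^{-1}A\phi\rangle\big)=t^{-2}\langle A\phi,RA\phi\rangle.$$
Now expand $N=\langle\gamma-A\phi,R(\gamma-A\phi)\rangle$, using $R\gamma=2\phi/t-\gamma$:
$$N=2\Phi+4t\dot\Phi+t^2\ddot\Phi-\|\gamma\|^2+2\langle\phi,A\gamma\rangle.$$
The first three terms are the second derivative of $t^2\Phi$. The last two are $O(1)$, because $\|\phi\|\le C$ and $\|A\gamma\|\le\|Ag\|$. ∎

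### A.5 Proof of Lemma 4

Differentiating $\phi_s=s\gamma_s+B_s\phi_s$ in space gives $(1-B_s)\phi_s'=K_{s/2}w$, where $w=sg'+H'\psi_s$. Therefore
$$\langle\phi_s',R_s^{-1}\phi_s'\rangle=\langle K_{s/2}w,(1-B_s^2)^{-1}K_{s/2}w\rangle=\sum_{k\text{ odd}}\langle w,(K_sH)^{k-1}K_sw\rangle.\tag{7}$$

Let $S_i=\theta+L_{is}$. Split the product $g(S_0)H(S_1)\cdots H(S_{m-1})g(S_m)$ into the product $Y_m^{\rm ev}$ of its even-indexed factors and the product $Y_m^{\rm od}$ of its odd-indexed factors.

Insert the series for $\psi_s$ into (7). The resulting series converges absolutely by Lemma 1. By the symmetry of $P_s$, its terms of total length $m$ correspond exactly to the ways of differentiating two factors at odd distance. One of those factors has even index and the other has odd index. Thus (7) equals
$$s^2\sum_{m\ge1}e^{-qms}\int_J\mathbb E\big[\partial_\theta Y_m^{\rm ev}\,\partial_\theta Y_m^{\rm od}\big]\,d\theta,\tag{8}$$
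where $J\subset(1,\infty)$ is a compact interval containing the support of $g$.

Each derivative in (8) is bounded by $2|\tilde Z|+|\partial_\theta\tilde Z|$, where $\tilde Z$ is the product of the gates of that parity. The even gates are those of a contract with interval $2s$ and maturity at most $(m+2)s$. Lemma 1 gives
$$\int_J\mathbb E(\partial_\theta Y_m^{\rm ev})^2\,d\theta\le CVe^{2rms}.$$

The odd gates also have spacing $2s$, but their first step has length $s$. After integration over $\theta\in J$, their first point has density $P_s\mathbb 1_J$. For small $s$, symmetry gives $P_s\mathbb 1_J\ge\frac13\mathbb 1_J$, and hence $P_s\mathbb 1_J\le3P_{2s}\mathbb 1_J$. The same bound therefore holds for $Y_m^{\rm od}$.

By the Cauchy–Schwarz inequality, (8) is at most $CVs^2\sum_me^{-ms}\le C\Delta V$. ∎

### A.6 Proof of Lemma 5

Put $s=(1+\kappa)\Delta/2$, so that $s\le t\le2\Delta$. Write
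$$N=1+N_t,\qquad X^2=N+\|A\phi_t\|^2,\qquad d=\psi_t-\psi_s.$$
Let $\Pi$ be the Fourier projection onto $\{\Delta A\le1\}$, and let $\Pi^\perp=1-\Pi$. Call $h$ *low* if $h=\Pi h$.

*Step 1: energy norms.* For $\alpha\in\{s,t\}$, define on the domain of $e^{\alpha A/2}$
$$\ell_\alpha(f,h)=\langle e^{\alpha A/2}f,e^{\alpha A/2}h\rangle-\langle f,Hh\rangle,\qquad|f|_\alpha^2=\ell_\alpha(f,f).$$
Then $\ell_\alpha(\psi_\alpha,h)=\alpha\langle g,h\rangle$.

The bound $\|B_{\Delta/2}\|\le1$ gives $\pm B_\alpha\le e^{-(\alpha-\Delta/2)A}\le e^{-\kappa\Delta A/2}$. Hence $1\pm B_\alpha\ge c\min(1,\Delta A)$, and
$$c\,\|\min(1,\Delta A)^{1/2}e^{\alpha A/2}f\|^2\le|f|_\alpha^2\le2\|e^{\alpha A/2}f\|^2.\tag{9}$$
It follows that
$$|\Pi f|_s+|\Pi^\perp f|_s\le C|f|_s,\qquad\|f\|+\|A^{1/2}\Pi f\|\le C\Delta^{-1/2}|f|_s.\tag{10}$$
For low $h$, we also get $|h|_t^2=|h|_s^2+\langle h,(e^{tA}-e^{sA})h\rangle\le C|h|_s^2$.

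Since $R_t\ge(1+B_t)/2\ge c\min(1,\Delta A)$ and $A\phi_t=\gamma_t-\rho_t$,
$$\|\Pi^\perp A\phi_t\|^2+\Delta\|A^{3/2}\Pi\psi_t\|^2\le CN.\tag{11}$$
Since $1-B_s\le2R_s^{-1}$, Lemma 4 gives
$$|\psi_s'|_s^2\le C\Delta V.\tag{12}$$

*Step 2: comparison of $\psi_t$ and $\psi_s$.* For low $h$, set
$$\Lambda(h)=\langle\rho_t,e^{tA/2}h\rangle=\langle g,h\rangle-\langle Ae^{tA}\Pi\psi_t,h\rangle.$$
The Cauchy–Schwarz inequality and $2(1-B_t)^{-1}=R_t+1$ give
$$|\Lambda(h)|\le\langle\rho_t,(1-B_t)^{-1}\rho_t\rangle^{1/2}|h|_t\le CX|h|_s.\tag{13}$$
Subtracting the equations for $\psi_t$ and $\psi_s$ yields
$$\ell_s(d,h)=(t-s)\Lambda(h)+\big\langle\big((t-s)Ae^{tA}-e^{tA}+e^{sA}\big)\Pi\psi_t,\,h\big\rangle.$$
The last multiplier is $O(\Delta^2A^2)$ on low frequencies. By (10), (11) and (13), $|\ell_s(d,h)|\le C\Delta X|h|_s$. Taking $h=\Pi d$ gives $|\Pi d|_s\le C\Delta X+|\Pi^\perp d|_s$.

On high frequencies we have $\xi^2\ge c/\Delta$, because $\Psi(\xi)\le C\xi^2$. Thus (9) and (12) give
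$$|\Pi^\perp\psi_t|_s\le C\|\Pi^\perp\phi_t\|\le C\Delta X,\qquad|\Pi^\perp\psi_s|_s\le C\sqrt\Delta\,\|\Pi^\perp\phi_s'\|\le C\Delta\sqrt V.$$
Together with (10), these bounds show that
$$\|d\|+\|A^{1/2}\Pi d\|+\|\Pi^\perp\psi_s\|\le C\sqrt\Delta\,(X+\sqrt V).\tag{14}$$

*Step 3: a bound on $X$.* Since $A^2\le C(1+A\xi^2)$, (10) and (12) give $\|A\Pi\psi_s\|^2\le CV$. By (11) and (14),
$$\|A\Pi\psi_t\|^2=\langle A\Pi\psi_t,A\Pi\psi_s\rangle+\langle A^{3/2}\Pi\psi_t,A^{1/2}\Pi d\rangle\le CX\sqrt V+C\sqrt N(X+\sqrt V).$$
By (11), we also have $X^2\le CN+C\|A\Pi\psi_t\|^2$. Solving the resulting quadratic inequality gives $X^2\le C(N+V)$.

*Step 4: conclusion.* Take $h=\Pi\psi_s'$. By (10) and (12), $|h|_s\le C\sqrt{\Delta V}$ and $\|A^{1/2}h\|\le C\sqrt V$. The multiplier $Ae^{tA}\Pi$ is even, so $\langle Ae^{tA}\Pi\psi_s,h\rangle=0$. Consequently
$$\langle g,\psi_t'\rangle=\Lambda(h)+\langle Ae^{tA}\Pi d,h\rangle-\langle g',d+\Pi^\perp\psi_s\rangle.$$
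By (13) and (14), each term is $O\big(\sqrt{\Delta V}(X+\sqrt V)\big)$. Step 3 and $V\ge1$ complete the proof. ∎

### A.7 Proof of Proposition 8

We first prove a survival estimate. Suppose that $b\ge\sqrt\tau$, that $0\le H\le1$, and that $H\le e^{-c\tau/b^2}$ on $(-\infty,0)$. Start Brownian motion at $y$, and let $Z_t$ be the product of $H$ over the points in $(0,t)$ of any grid of spacing $\tau$. Then
$$\mathbb E_yZ_t\le C(b+y^+)/\sqrt t.\tag{15}$$

For $y\le0$, divide the path into cycles. Each cycle runs for time $4b^2$ and then until the path is nonpositive. With conditional probability at least $c$, the path is negative during the part $[b^2,4b^2]$ of a cycle, which contains at least $2b^2/\tau$ dates. The product over one cycle therefore has conditional mean at most a constant $\varrho<1$. A cycle lasts longer than $u$ with conditional probability at most $Cb/\sqrt u$.

There is a first $k$ for which cycle $k$ lasts longer than $t/(2k^2)$, and the earlier cycles end before $t$. Hence $\mathbb E_yZ_t\le\sum_k\varrho^{k-1}Cbk/\sqrt t$. For $y>0$, add the probability of not reaching zero by time $t/2$, which is at most $Cy/\sqrt t$. This proves (15). It applies to the gate of the proposition, and to $\mathbb 1_+$ with $b=\sqrt\tau$.

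Now take the gate of the proposition. Start from $y\ge1/2$ with time $t$ left to maturity, and let $\zeta$ be the hitting time of zero. Its density is bounded by $C$, so (15) gives $\mathbb E_y[Z_t;\zeta\le t]\le Cb\sqrt t$.

By reflection, the density at $x\in(0,1/4)$ of the motion killed at zero is at most $Cx$ at all times. From $x$ it survives a further time $j\tau$ with probability at most $x/\sqrt{j\tau}$. Since $1-e^{-z}\le z$,
$$\mathbb E_y[1-Z_t;\zeta>t]\le C\Delta\sum_{1\le j<t/\tau}(j\tau)^{-1/2}\int_0^{1/4}x^2U(x)\,dx\le Cb\sqrt t.$$
Thus $\mathbb E_y|Z_t-\mathbb 1_{\{\zeta>t\}}|\le Cb\sqrt t$. The same bound holds for the exact product of indicators. By (4) and discounting, $\eta\le Cb$.

Finally, $|U'|\le U/b+C$, so $0\le\partial_\theta Z\le b^{-1}Z\log(1/Z)+CT$. Moreover,
$$(Z\log Z)^2\le Z(1-Z)\le|Z-\mathbb 1_{\{\zeta>T\}}|.$$
Hence $\mathbb E(\partial_\theta Z)^2\le C\sqrt T/b+CT^2$, and $v\le C/b$. Therefore $\operatorname{MSE}_n(H)\le C(b^2+1/(nb))\le Cn^{-2/3}$. ∎

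### A.8 Proof of Proposition 9

*Bias.* The Fourier transform of $h=H-\mathbb 1_+$ vanishes for $|\xi|\le\Omega$ and is bounded by $C/|\xi|$. Thus
$$\epsilon:=\|P_{\tau/4}h\|_\infty\le Ce^{-\tau\Omega^2/8}\le Cn^{-4}.$$
The operator $P_{\tau/2}hP_{\tau/2}$ has kernel $f_\tau(x-y)(P_{\tau/4}h)((x+y)/2)$, so its norm on $L^\infty$ is at most $\epsilon$.

Write $u_m=P_{\tau/2}(P_{\tau/2}HP_{\tau/2})^{m-1}P_{\tau/2}g$, and likewise for $p_m$. Then
$$\|u_m'-p_m'\|_\infty\le C\tau^{-1/2}\big((1+\epsilon)^m-1\big)\le C\tau^{-1/2}m\epsilon e^{m\epsilon}.$$
Since $\tau\ge n^{-2/3}$ and $m=T/\tau$, discounting gives $\eta\le Cn^{-3}$ for large $n$.

*Variance.* With $w(x)=C\Omega(1+\Omega|x|)^{-5}$ and $a(x)=\sqrt\tau+x^+$, we have
$$|HH'|\le w,\qquad(H')^2\le\Omega w,\qquad H^2\le\mathbb 1_++w/\Omega,\qquad\int a^2w\le C\tau.\tag{16}$$

Let $k_j(x,y)$ be the symmetric kernel of $(P_\tau\mathbb 1_+)^{j-1}P_\tau$. Then
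$$\int k_j(x,y)\,dy\le\frac{Ca(x)}{\sqrt{j\tau}},\qquad k_j(x,y)\le\frac{Ca(x)a(y)}{(j\tau)^{3/2}}.\tag{17}$$
The first bound is (15). The second is immediate for $j\le2$. For $j\ge3$, split the steps into three nearly equal parts. Apply the first bound to the outer parts and the Gaussian density bound to the middle part.

For $\theta\ge1$ and $y\le1/2$, we also have $k_j(\theta,y)\le Ca(y)$. Indeed, a path from $y$ to $\theta$ must reach $3/4$ without being knocked out. From there it stays positive for another unit of time with probability at least $c$. By (15) with $t=1$, it therefore reaches $3/4$ alive with probability at most $Ca(y)$. Its subsequent density at $\theta$ is at most $C$.

For $y>1/2$ we have $w(y)a(y)\le C\tau$. Combining the two ranges gives
$$\int k_j(\theta,y)w(y)a(y)\,dy\le C\tau.\tag{18}$$

For a set of $l$ dates, consider the expected product with factor $w$ at those dates and $\mathbb 1_+$ at the others. Let $I_l$ be the sum of these expectations over all such sets. Apply (18) to the segment before the first marked date, and (16) and (17) to the later segments. Summing over the lengths of the later segments gives
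$$I_l\le C\tau\Big(C\tau\sum_{j\ge1}(j\tau)^{-3/2}\Big)^{l-1}\sum_{j\le m}(j\tau)^{-1/2}\le C\sqrt T\,(C/\sqrt\tau)^{l-1}.$$
Expanding the squares by (16) yields
$$\mathbb E(\partial_\theta Z)^2\le\sum_{l\ge1}l^2\Omega^{2-l}I_l,\qquad\mathbb EZ^2\le1+\sum_{l\ge1}\Omega^{-l}I_l.$$
Since $\Omega\sqrt\tau\ge\sqrt{32\log n}$, both are at most $C\Omega(1+\sqrt T)$ for large $n$. Thus $v\le C\Omega$. ∎

### A.9 Proof of Proposition 10

The case $m=1$ is trivial. Otherwise $Z=(2b)^{-1}\int_{-b}^b\mathbb 1_{\{\min_iS_i\ge y\}}\,dy$. Displaying the dependence of $p_m$ on the payoff, the undiscounted mean of the estimator is the average over $|y|\le b$ of
$$Q(y)=p_m'\big(\theta-y;\,g(\cdot+y)\big).$$
For $b\le1/4$, (5) applied to translates of $g$, $g'$ and $g''$ gives $|Q''|\le C$. The bias is therefore at most $Cb^2$.

With $g=1$, (5) also gives $\mathbb P(|\min_iS_i|\le b)\le Cb$. The variance is therefore at most $C/b$, and the MSE is at most $C(b^4+1/(nb))\le Cn^{-4/5}$. ∎
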